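# The cost of dynamic programming for fractional knapsack with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Kovalev (4OR 20:209–216, 2022) approximates the Fractional Knapsack Problem with Penalties, for $n$ items with non-negative non-decreasing profit functions, by a dynamic program that applies $O(n^3/\varepsilon^2)$ minimum and addition operations to values of the inverse profit functions. This note determines how far recursions built from these two operations can improve on that count, for $n\ge3$ and small $\varepsilon$. Every such recursion needs $\Omega(n/\varepsilon^2)$ additions, even if it is randomized with one-sided error and approximates the weight as well as the profit. The optimal size of a randomized recursion is $\Theta(n/\varepsilon^2+(n\log n)/\varepsilon)$, and a deterministic one comes within a factor $O(\log n)$. For deterministic recursions that add the items one by one in a fixed order, the optimal size is $\Theta(n^2/\varepsilon^2)$. The lower bounds use no complexity hypothesis. They do not cover algorithms with other operations.

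**Keywords** Knapsack problem · Dynamic programming · Approximation scheme · Lower bound · Tropical circuit

**Mathematics Subject Classification** 90C39 · 68Q17

## 1 Introduction

In the Fractional Knapsack Problem with Penalties (FKPP) of Malaguti et al. (2019), each item $j\in N=\{1,\dots,n\}$ has a weight $w_j>0$ and a profit function $F_j$ on $[0,1]$. This function equals $p_jx$ at $x\in\{0,1\}$, and $p_jx$ less a non-negative penalty elsewhere. For a capacity $W$, one seeks

$$F^*=\max\Big\{\sum_{j\in N}F_j(x_j)\ \Big|\ \sum_{j\in N}w_jx_j\le W,\ x\in[0,1]^n\Big\}.$$

Throughout, the functions $F_j$ are non-negative and non-decreasing, and $F_j\equiv0$ is allowed. For this case, Malaguti et al. (2019) find a $(1-\varepsilon)$-approximate solution in $O(n^4/\varepsilon^2)$ time. Kovalev (2022) reduces the time to $O(n^3\log n+n^3/\varepsilon^2)$, assuming constant-time access to

$$t_j(q)=w_j\inf\{x\in[0,1]\mid F_j(x)\ge q\},\qquad q\ge 0.$$

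The number $q$ will be called a *level*. The infimum is $\infty$ for an empty set and is assumed to be attained otherwise. The least weight that yields profit $g$ is

$$T^*(g)=\min\Big\{\sum_{j\in N}t_j(q_j)\ \Big|\ \sum_{j\in N}q_j=g,\ q_j\ge0\Big\}.$$

The question considered here is how much can be saved by other rounding rules, other state spaces or other ways of combining subproblems. The standard model of pure dynamic programming, also known as a tropical circuit, includes all these choices.

A *recursion* is a finite sequence of *nodes*. Each node is an input $t_j(q)$ with $q>0$, a constant from $[0,\infty]$, the minimum of two earlier nodes, or their sum. One node is the output $T$. The *size* is the number of minimum and addition nodes. The recursion may depend arbitrarily on $n$, on $\varepsilon\in(0,1)$ and on a target profit $G>0$. It is an *$\varepsilon$-recursion* if every instance satisfies

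$$T\ge T^*((1-\varepsilon)G),\tag{1}$$

$$T\le T^*(G).\tag{2}$$

Thus $T\le W$ implies $F^*\ge(1-\varepsilon)G$, while $T>W$ implies $F^*<G$. Profits can be rescaled, so $G$ will be chosen as convenient.

A *randomized $\varepsilon$-recursion* is a distribution on finitely many recursions such that, on each instance, (1) always holds and (2) holds with probability at least $1/2$. Its size and its number of additions are the maxima over the support.

A recursion is *sequential* if each addition has the form $v+t_j(\beta)$, where $v$ is built from inputs of items $1,\dots,j-1$ only, and inputs are used only as the second arguments of these additions. The pairs $(j,v)$ that occur are its *states*.

Algorithm DP of Kovalev (2022) has this form once its profit levels are read as "at least" and its infeasibility marker as $\infty$. With $\delta=\varepsilon G/n$, it becomes

$$T_j(g)=\min_s\{T_{j-1}(g-s)+t_j(s\delta)\},\qquad g=0,1,\dots,\lfloor G/\delta\rfloor.$$

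With the output $\min\{T_n(g)\mid g\delta\ge(1-\varepsilon)G\}$, this is a sequential $\varepsilon$-recursion with $O(n^2/\varepsilon)$ states and size $O(n^3/\varepsilon^2)$.

The following bounds are proved for all $n\ge3$ and all $\varepsilon$ below an absolute constant. No relation between $n$ and $\varepsilon$ is assumed.

| Recursions | Measure | Lower bound | Upper bound |
|---|---|---|---|
| Arbitrary, randomized | additions | $\Omega(n/\varepsilon^2)$ | same order |
| Arbitrary, randomized | size | $\Omega(n/\varepsilon^2+(n\log n)/\varepsilon)$ | same order |
| Arbitrary, deterministic | size | $\Omega(n/\varepsilon^2+(n\log n)/\varepsilon)$ | $O((n\log n)/\varepsilon^2)$ |
| Sequential, deterministic | size | $\Omega(n^2/\varepsilon^2)$ | same order |
| Sequential, deterministic | states | $\Omega(n^2/\varepsilon)$ | same order |

Hence the state space of Algorithm DP has optimal order in its class, and exactly one factor $n$ of its size can be saved within that class. No recursion saves more than a factor of order $n^2$. The gap in the third row is left open.

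Earlier lower bounds of order $(n+1/\varepsilon)^{2-o(1)}$ for knapsack approximation follow from Cygan et al. (2019) and Künnemann et al. (2017). They assume that $(\min,+)$-convolution has no truly subquadratic algorithm. Following work of Alman and Vassilevska Williams, such algorithms are now known; see Zhou (2026), and Chen et al. (2026) for the resulting schemes for 0-1 knapsack.

The closest unconditional result is the bound of Jerrum and Snir (1982) for exact iterated convolution, of order $nM^2$ for $n$ sequences of length $M$. The analysis of circuits through their derivation trees is taken from that work. However, an approximation is forced to be exact only when $nM=O(1/\varepsilon)$, so this route gives at most order $1/\varepsilon^2$. The further factor $n$ requires handling recursions that omit items and count items twice, both of which become possible when $n>1/\varepsilon$. Jukna (2014) bounds the number of subproblems for exact and approximate 0-1 knapsack in a branching program model. Approximating tropical circuits are studied by Jukna and Seiwert (2020), and randomized ones by Jukna (2020).

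On the algorithmic side, merging rounded profit functions along a binary tree, as in Chan (2018), already gives size $n/\varepsilon^2$ up to polylogarithmic factors. Bringmann et al. (2026) use this framework for multiple-choice knapsack, and Vaughn (2026) uses a random tree for the exact multiple-choice problem. The upper bounds below rely on these ideas. Their new ingredient is a grid that removes every logarithmic factor from the number of additions.

Section 2 contains the main result, the lower bound for arbitrary recursions. Sequential recursions are treated in Section 3, and the upper bounds in Section 4.

## 2 Arbitrary recursions: lower bound

**Theorem 1** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $n\ge3$ and $0<\varepsilon\le\varepsilon_0$. Consider a distribution on finitely many recursions. Suppose that, on each instance, $T\ge T^*((1-\varepsilon)G)/(1+\varepsilon)$ always holds, and $T\le(1+\varepsilon)T^*(G)$ holds with probability at least $2^{-n}$. Then some recursion in the support has at least $cn/\varepsilon^2$ additions.*

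The proof shows that about $n/2$ of the additions used for a solution determine the profits of all $n$ items, up to an average relative error $O(\varepsilon)$. A volume estimate then gives the bound. Three lemmas are needed.

A *derivation* of a node is a rooted tree whose vertices are labeled by nodes, with the given node at the root. A minimum vertex has one child, labeled by one of its arguments. An addition vertex has two ordered children, labeled by its two arguments. Leaves are inputs or finite constants. By distributivity, the value of a node is the minimum, over its derivations, of the sum of the leaves.

The *level* $\ell(D)$ of a derivation $D$ is the sum of the levels of its input leaves. Let $q_j(D)$ be the highest level of a leaf of item $j$, or $0$ if there is none. The *profit* of $D$ is $g(D)=\sum_jq_j(D)\le\ell(D)$.

Let $\lambda(v)$ be the least level of a derivation of the node $v$, or $\infty$ if there is none. For an addition $v=v_1+v_2$, we have $\lambda(v)=\lambda(v_1)+\lambda(v_2)$.

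For a vector $p\ge0$, let $I(p)$ be the instance with $w_j=1$, $F_j(1)=p_j$ and $F_j(x)=0$ for $x<1$. In this instance, $t_j(q)=1$ for $0<q\le p_j$ and $t_j(q)=\infty$ for $q>p_j$.

**Lemma 1** *If $T\ge T^*((1-\varepsilon)G)/(1+\varepsilon)$ on all instances, then every derivation $D$ of the output has $g(D)\ge(1-\varepsilon)G$. In particular, $\lambda(T)\ge(1-\varepsilon)G$.*

*Proof* All leaves of $D$ are finite on $I(q_1(D),\dots,q_n(D))$. Hence $T$ is finite, and so is $T^*((1-\varepsilon)G)$. The total profit available in this instance is $g(D)$. □

For the proof of Theorem 1, assume that $n=2m+1$ is odd. If it is even, fix $F_n\equiv0$ by replacing the inputs of item $n$ with $\infty$, and drop that item. In both cases the success probability is at least $2^{-(2m+2)}\ge16^{-m}$.

Set $G=2n$ and $\eta=\varepsilon n$. A *profile* is a vector $p\in[1,3]^n$ with $\sum_jp_j=2n$. On $I(p)$, all items are needed to reach $G$, so $T^*(G)=n$.

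Fix a recursion in the support. A *witness* for a profile $p$ is a derivation $D$ of the output with at most $n+\eta$ input leaves and with $q_j(D)\le p_j$ for all $j$. Constants are non-negative, so a witness exists whenever $T\le(1+\varepsilon)T^*(G)$ on $I(p)$. An item is *regular* in $D$ if it has exactly one leaf, and that leaf has level at least $1/2$.

**Lemma 2** *If $D$ is a witness for $p$, then $\sum_j(p_j-q_j(D))\le2\eta$, $\ell(D)\le2n+9\eta$, and at most $7\eta$ items are not regular.*

*Proof* The first inequality follows from Lemma 1. Since $p_j\ge1$, it implies that at most $2\eta$ items are absent and at most $4\eta$ items have $q_j(D)<1/2$.

Set aside one leaf of level $q_j(D)$ for every item that is present. At most $(n+\eta)-(n-2\eta)=3\eta$ input leaves remain, each of level at most $3$. Thus $\ell(D)\le2n+9\eta$, and at most $3\eta$ items have more than one leaf. □

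Call a vertex of a derivation *odd* if its subtree has an odd number of input leaves. A *junction* is an addition vertex with two odd children. Deleting the two edges below every junction splits the derivation into *pieces*. Each junction becomes a leaf of the piece that contains it.

Every odd non-leaf vertex has exactly one odd child, and the parent of an odd vertex is either odd or a junction. The odd vertices therefore form disjoint downward paths, one ending at each input leaf. Each path starts at the root or at a child of a junction, and none contains a deleted edge. Consequently,

$$\text{each piece has at most one input leaf, and each piece below a junction has exactly one.}\tag{3}$$

The *signature* of a derivation is the multiset of addition nodes that label its junctions. It does not record how the junctions are arranged in the tree.

**Lemma 3** *If profiles $p$ and $p'$ have witnesses $D$ and $D'$ with the same signature, then $\sum_j|p_j-p'_j|\le436\eta$.*

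*Proof* Identify the junctions of $D$ with those of $D'$ by a bijection that preserves labels. Introduce one *slot* for the root and two slots $(u,1),(u,2)$ for the children of each junction $u$. Each slot $\sigma$ holds one piece of $D$ and one piece of $D'$. The top vertices of these two pieces have the same label, denoted by $v(\sigma)$.

Let $\pi(u)$ and $\pi'(u)$ be the slots whose pieces contain the junction $u$ in $D$ and in $D'$, respectively. The node $v(u,i)$ is strictly earlier in the recursion than both $v(\pi(u))$ and $v(\pi'(u))$.

*Step 1: a random derivation.* For each slot, draw an independent uniform bit $\xi_\sigma$. Select its piece from $D$ if $\xi_\sigma=1$, and from $D'$ otherwise. Start with the selected root piece. Below every copy of a junction $u$, attach copies of the selected pieces of $(u,1)$ and $(u,2)$, and continue. The top labels become strictly earlier, so the process ends with a derivation $H$ of the output.

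Let $\nu_\sigma$ be the number of times the slot $\sigma$ is used in $H$. It is $1$ for the root, and

$$\nu_{(u,i)}=\nu_{\pi(u)}\,\xi_{\pi(u)}+\nu_{\pi'(u)}\,(1-\xi_{\pi'(u)}).\tag{4}$$

Apply induction from later nodes to earlier ones. By (4), $\nu_\sigma$ depends only on the bits of slots whose nodes are strictly later than $v(\sigma)$. It is therefore independent of $\xi_\sigma$, and (4) gives $\mathbb E\nu_\sigma=1$ for all $\sigma$.

Every input leaf of $D$ or $D'$ thus has $1/2$ copies in $H$ on average. By Lemmas 1 and 2,

$$\mathbb E[\ell(H)-g(H)]\le(2n+9\eta)-(2n-2\eta)=11\eta.\tag{5}$$

*Step 2: few items are likely to disappear.* Let item $j$ be regular in both witnesses, and let $M_j$ be its number of leaves in $H$. This item contributes at least $\frac12\max\{M_j-1,0\}$ to $\ell(H)-g(H)$. Since $\mathbb EM_j=1$,

$$\mathbb E\max\{M_j-1,0\}=\Pr[M_j=0].$$

All items make non-negative contributions to $\ell(H)-g(H)$. By (5), the probabilities $\Pr[M_j=0]$ of the items regular in both witnesses sum to at most $22\eta$.

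Call $j$ *good* if it is regular in both witnesses and $\Pr[M_j=0]<1/4$. At most $14\eta+88\eta=102\eta$ items are not good.

*Step 3: the witnesses have nearly the same structure.* Suppose that a good item $j$ lies in slot $\sigma$ in $D$ and in slot $\sigma'\ne\sigma$ in $D'$. The event $\xi_\sigma=0$, $\xi_{\sigma'}=1$ has probability $1/4$ and forces $M_j=0$, a contradiction. So every good item lies in the same slot in both witnesses.

Call a junction $u$ *moved* if $\pi(u)\ne\pi'(u)$. By (4), the two slots of a moved junction are unused with probability at least $1/4$. Neither can hold a good item. By (3), each holds an input leaf of $D$. At most $(n+\eta)-(n-102\eta)=103\eta$ input leaves of $D$ belong to items that are not good. Hence at most $103\eta/2$ junctions are moved.

Let $C(\sigma)$ and $C'(\sigma)$ be the sets of junctions in the two pieces of slot $\sigma$. These sets differ only if $\sigma\in\{\pi(u),\pi'(u)\}$ for a moved $u$, and thus for at most $103\eta$ slots.

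Call an item *stable* if it is good and its slot has $C(\sigma)=C'(\sigma)$. By (3), different good items have different slots. At most $205\eta$ items are therefore not stable.

*Step 4: stable items have nearly the same levels.* Let $a(\sigma)$ be the level of the input leaf in the piece of $D$ at slot $\sigma$, or $0$ if there is none. Write $\lambda(u)$ for the value of $\lambda$ at the label of $u$, and put

$$\Delta(\sigma)=a(\sigma)+\sum_{u\in C(\sigma)}\lambda(u)-\lambda(v(\sigma)).$$

Completing the piece with derivations of least level at its junctions gives a derivation of $v(\sigma)$. Hence $\Delta(\sigma)\ge0$. Since $\lambda(u)=\lambda(v(u,1))+\lambda(v(u,2))$, the sum over all slots telescopes:

$$\sum_\sigma\Delta(\sigma)=\ell(D)-\lambda(T)\le11\eta.$$

The same holds for the numbers $\Delta'(\sigma)$ defined from $D'$. For a stable item $j$ in slot $\sigma$,

$$|q_j(D)-q_j(D')|=|\Delta(\sigma)-\Delta'(\sigma)|\le\Delta(\sigma)+\Delta'(\sigma).$$

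By the first inequality of Lemma 2, stable items contribute at most $22\eta+4\eta$ to $\sum_j|p_j-p'_j|$. Every other item contributes at most $2$. The total is at most $26\eta+410\eta=436\eta$. □

*Proof of Theorem 1* Draw $y_1,\dots,y_{n-1}$ independently and uniformly from $[0,1]$. Put $y_0=y_n=0$ and $p_j=2+y_j-y_{j-1}$. Then $p$ is a profile. The map $(y_1,\dots,y_{2m})\mapsto(p_1,\dots,p_{2m})$ has determinant $1$, so the latter vector is uniform on a set of volume $1$.

By averaging, some recursion in the support has a witness for $p$ with probability at least $16^{-m}$. Let it have $A$ additions.

By (3), a witness has at most $k=\lfloor(n+\eta)/2\rfloor$ junctions. If $\eta<1$, then $k=m$. Otherwise $m\le k\le m+\eta$. As $n\le3m$, in both cases $m\le k\le(1+3\varepsilon)m$. The number of possible signatures is at most

$$\binom{A+k}{k}\le\big(e(1+A/m)\big)^{(1+3\varepsilon)m}.$$

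By Lemma 3, the vectors $(p_1,\dots,p_{2m})$ served by one signature lie in an $\ell_1$-ball of radius $R=436\varepsilon n\le1308\varepsilon m$. Its volume is

$$\frac{(2R)^{2m}}{(2m)!}\le\Big(\frac{eR}{m}\Big)^{2m}\le(3600\varepsilon)^{2m}.$$

The product of the last two bounds is at least $16^{-m}$. Taking $m$-th roots gives

$$\big(e(1+A/m)\big)^{1+3\varepsilon}\ge(14400\,\varepsilon)^{-2}.$$

Finally, $1-3\varepsilon\le1/(1+3\varepsilon)\le1$ and $\varepsilon^{6\varepsilon}\ge e^{-6/e}>1/10$. Therefore

$$e(1+A/m)\ge\frac{1}{10\cdot14400^2\,\varepsilon^2}.$$

For $\varepsilon$ below an absolute constant, this yields $A=\Omega(m/\varepsilon^2)=\Omega(n/\varepsilon^2)$. □

**Remark 1** The probability $2^{-n}$ allows some preprocessing. An algorithm may inspect the instance in any way and then choose among $2^n$ recursions, each satisfying (1) on all instances. If the chosen one always satisfies (2), then Theorem 1 applies to the uniform distribution on this family.

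The bound persists when all profits are known in advance and only the weights vary.

**Corollary 1** *Let $n\ge3$ and let $\varepsilon$ be below an absolute constant. Consider $n$ classes, each with alternatives of profits $i\varepsilon/n$, $1\le i\le2/\varepsilon$. Let $Y^*(g)$ be the least weight of a choice of at most one alternative per class with total profit at least $g$. A recursion whose inputs are the weights of the alternatives, and which satisfies $Y^*(1-\varepsilon)\le T\le Y^*(1)$ for all non-negative weights, has $\Omega(n/\varepsilon^2)$ additions.*

*Proof* The inequalities extend to infinite weights by taking limits. Give alternative $i$ of class $j$ the weight $t_j(i\varepsilon/n)$, and set $G=1+\varepsilon$. Then $T\ge T^*(1-\varepsilon)\ge T^*((1-2\varepsilon)G)$ on all instances.

A profile rescaled to sum $G$ has $p_j\le3G/(2n)\le2/n$. Rounding its entries down to multiples of $\varepsilon/n$ leaves a total of at least $1$. Hence $T\le n=T^*(G)$ on $I(p)$. The proof of Theorem 1 uses the upper estimate on $T$ only for these instances, so it applies with accuracy $2\varepsilon$. □

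**Theorem 2** *For $n\ge3$ and $\varepsilon$ below an absolute constant, every randomized $\varepsilon$-recursion has size $\Omega(n/\varepsilon^2+(n\log n)/\varepsilon)$.*

*Proof* Theorem 1 gives the first term. For the second, set $G=1$ and delete the nodes that do not lead to the output. The number of inputs is then at most the size plus one.

Let $k\le n-1$ be a power of two, and let $R_k$ count the inputs with levels in $J_k=(1/(2k),1/k]$. Choose $k$ of the first $n-1$ items uniformly at random, and give them independent uniform profits $p_j\in J_k$. Give the other items among the first $n-1$ profit zero, and put $p_n=1-\sum_{j<n}p_j\ge0$.

Let $d_j$ be the distance from $p_j$ down to the nearest input level of item $j$, with $0$ counted as a level. If (2) holds on $I(p)$, then $T$ is finite, and Lemma 1 gives $\sum_jd_j\le\varepsilon$. At least $k/2$ chosen items then have $d_j\le2\varepsilon/k$.

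If a chosen item has $r$ input levels in $J_k$, the values $p_j\in J_k$ with $d_j\le2\varepsilon/k$ have total length at most $(r+1)2\varepsilon/k$. Their probability is at most $4\varepsilon(r+1)$. Averaging over the items and the recursion, and applying Markov's inequality, gives

$$\frac12\le8\varepsilon\Big(\frac{\mathbb ER_k}{n-1}+1\Big).$$

Thus $\mathbb ER_k=\Omega(n/\varepsilon)$. The intervals $J_k$ are disjoint, and there are at least $\log_2n$ of them. □

## 3 Sequential recursions: lower bound

**Theorem 3** *For $n\ge3$ and $0<\varepsilon\le1/200$, every deterministic sequential $\varepsilon$-recursion has $\Omega(n^2/\varepsilon^2)$ additions and $\Omega(n^2/\varepsilon)$ states.*

*Proof* Set $G=1$. Let $E_j$ consist of the pairs $(\lambda(v),\beta)$ over all additions $v+t_j(\beta)$ with finite $\lambda(v)$. For a vector $p\ge0$, define $s_0=0$ and

$$s_j=\max\big(\{s_{j-1}\}\cup\{\alpha+\beta\mid(\alpha,\beta)\in E_j,\ \alpha\le s_{j-1},\ \beta\le p_j\}\big).$$

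The number $s_j$ depends only on $p_1,\dots,p_j$, and $s_j\le s_{j-1}+p_j$.

Every non-input node $v$ that is built from items $1,\dots,j$ and is finite on $I(p)$ satisfies $\lambda(v)\le s_j$. This follows by induction over the nodes. A finite constant has $\lambda=0$. A finite minimum has a finite argument, whose value of $\lambda$ is no smaller. For a finite addition $v'+t_i(\beta)$ with $i\le j$, we have $\lambda(v')\le s_{i-1}$ and $\beta\le p_i$, so $\lambda(v')+\beta\le s_i\le s_j$.

Applied to the output, together with (2) and Lemma 1, this gives

$$\sum_jp_j\ge1\quad\Longrightarrow\quad s_n\ge1-\varepsilon.\tag{6}$$

Draw $\theta$ uniformly from $[0,1/4]$ and $\zeta_1,\dots,\zeta_{n-1}$ uniformly from $[0,1/2]$, all independently. Define the increasing sequence

$$\tau_j=\theta+\frac{j+\zeta_j}{4n}\quad(1\le j<n),\qquad\tau_n=1-2\varepsilon.$$

For $2\le j<n$, we have $\tau_j-\tau_{j-1}\ge1/(8n)$. Moreover, $\tau_{j-1}$ has density at most $4$, and the pair $(\tau_{j-1},\tau_j)$ has density at most $32n$.

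Choose successively $p_j=\tau_j-s_{j-1}$. By induction, $p_j\ge0$ and $d_j=\tau_j-s_j\ge0$. In particular, $s_n\le1-2\varepsilon$, so (6) implies

$$1>\sum_jp_j=1-2\varepsilon+\sum_{j<n}d_j.$$

Thus $\sum_{j=2}^{n-1}(d_{j-1}+d_j)<4\varepsilon$. Put $\rho=24\varepsilon/n$, so that $8\varepsilon/(n-2)\le\rho<1/(8n)$. At least $(n-2)/2$ indices $j\in\{2,\dots,n-1\}$ satisfy $d_{j-1}+d_j\le\rho$.

For such an index, $s_j\ge\tau_j-\rho>\tau_{j-1}\ge s_{j-1}$. Hence $s_j=\alpha+\beta$ for some $(\alpha,\beta)\in E_j$ with $\alpha\le s_{j-1}$ and $\beta\le p_j$. Since $d_j=(s_{j-1}-\alpha)+(p_j-\beta)$, it follows that

$$0\le\tau_{j-1}-\alpha\le\rho,\qquad0\le\tau_j-(\alpha+\beta)\le\rho.\tag{7}$$

For a fixed addition, (7) has probability at most $32n\rho^2$. For a fixed state, its first condition has probability at most $4\rho$. If there are $A$ additions and $B$ states, taking expectations gives

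$$32n\rho^2A\ge\frac{n-2}{2},\qquad4\rho B\ge\frac{n-2}{2}.$$

Both claims follow. □

## 4 Merging on grids: upper bounds

**Theorem 4** *For $n\ge2$ and $0<\varepsilon<1$, there exist*

*(a) a randomized $\varepsilon$-recursion with $O(n/\varepsilon^2)$ additions and size $O(n/\varepsilon^2+(n\log n)/\varepsilon)$;*

*(b) a deterministic $\varepsilon$-recursion of size $O((n\log n)/\varepsilon^2)$;*

*(c) a deterministic sequential $\varepsilon$-recursion of size $O(n^2/\varepsilon^2)$ with $O(n^2/\varepsilon)$ states.*

*Proof* Add items with zero profit so that $n=2^r$, and set $G=n$. All three recursions build nodes $V_S(g)$ for certain sets $S$ of items. They start from $V_{\{j\}}(g)=t_j(g)$, and $V_S(0)$ is always the constant $0$.

Two disjoint sets $S,S'$ are *merged on* a finite set $P\subset[0,\infty)^2$ containing the origin by putting

$$V_{S\cup S'}(g)=\min\{V_S(\alpha)+V_{S'}(\beta)\mid(\alpha,\beta)\in P,\ \alpha+\beta\ge g\}.$$

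An empty minimum is $\infty$. Running minima in decreasing order of $\alpha+\beta$ provide these nodes for all $g$ with at most $2|P|$ operations. An addition is needed only when $\alpha,\beta>0$.

The output is $V_N((1-\varepsilon)n)$. By induction, a finite $V_S(g)$ is the weight of a packing of items from $S$ with profit at least $g$. Hence (1) holds.

To verify (2), fix any levels $q_j\ge0$ with $\sum_jq_j\le n$, and write $q(S)=\sum_{j\in S}q_j$. Start with $z_{\{j\}}=q_j$. At each merge, choose $(\alpha,\beta)\in P$ with $\alpha\le z_S$ and $\beta\le z_{S'}$, and put $z_{S\cup S'}=\alpha+\beta$. The *loss* of the merge is $z_S+z_{S'}-z_{S\cup S'}$. Since $V_S$ is non-decreasing, induction gives

$$z_S\le q(S),\qquad V_S(z_S)\le\sum_{j\in S}t_j(q_j).\tag{8}$$

For levels attaining $T^*(n)$, relation (2) therefore holds whenever the total loss is at most $\varepsilon n$.

Let $\Gamma(X,Y,d)$ be the set of points of $[0,X]\times[0,Y]$ whose coordinates are multiples of $d$. It has at most $XY/d^2$ points with two positive coordinates and at most $1+(X+Y)/d$ other points. Rounding a point of the rectangle down to this grid loses at most $2d$.

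(a) Place the items at the leaves of a complete binary tree in uniformly random order. At height $h=0,\dots,r-1$, there are $n/(2\mu)$ merges of two sets with $\mu=2^h$ items each. Put $\varepsilon_h=(3/4)^h\varepsilon/104$, so that $\sum_h\varepsilon_h\le\varepsilon/26$, and merge on

$$P_h=\bigcup_{0\le a,b\le r}\Gamma\big(2^a\mu,\ 2^b\mu,\ 2^{a+b}\varepsilon_h\mu\big).$$

This set has at most $\sum_{a,b}2^{-a-b}/\varepsilon_h^2\le4/\varepsilon_h^2$ points with two positive coordinates, and $O(r/\varepsilon_h)$ other points. The series $\sum_h2^{-h}(4/3)^{2h}$ converges, which gives both operation counts.

For a merge of $S$ and $S'$, put $x=q(S)/\mu$ and $y=q(S')/\mu$. Round $(z_S,z_{S'})$ down in the grid with the least $a,b\ge0$ such that $x\le2^a$ and $y\le2^b$. The loss is at most $2\varepsilon_h\mu(1+2x)(1+2y)$. The random order gives $\mathbb Ex\le1$, $\mathbb Ey\le1$ and

$$\mathbb E[xy]=\frac{\sum_{i\ne j}q_iq_j}{n(n-1)}\le2.$$

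The expected loss of this merge is thus at most $26\varepsilon_h\mu$. The expected total loss is at most $13n\sum_h\varepsilon_h\le\varepsilon n/2$. By Markov's inequality, (2) holds with probability at least $1/2$.

(b) Use the same tree with a fixed order, and merge on

$$P_h=\bigcup_{0\le a\le r}\Gamma\big(2^a\mu,\ 2^a\mu,\ 2^a\varepsilon_h\mu\big).$$

Here $|P_h|=O(r/\varepsilon_h^2)$, which gives the stated size. With the least $a\ge0$ such that $\max\{x,y\}\le2^a$, a merge loses at most $2\varepsilon_h\mu(1+2x+2y)$. The merges at height $h$ together lose at most $5\varepsilon_hn$. The total loss is less than $\varepsilon n$.

(c) Start from the empty set, with $z_\emptyset=0$ and $V_\emptyset(g)=\infty$ for $g>0$. For $j=1,\dots,n$, merge $\{1,\dots,j-1\}$ with $\{j\}$ on

$$P=\bigcup_{0\le a\le r}\Gamma\big(n,\ 2^a,\ 2^a\varepsilon/6\big).$$

Perform the addition whenever $\beta>0$, so that the recursion is sequential. The set $P$ has $O(n/\varepsilon^2)$ points and $O(n/\varepsilon)$ distinct first coordinates. This gives the stated size and number of states.

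With the least $a\ge0$ such that $q_j\le2^a$, merge $j$ loses at most $\varepsilon(1+2q_j)/3$. These losses sum to at most $\varepsilon n$. □

**Remark 2** The same recursions solve the maximization problem once bounds $L\le F^*\le4L$ are known, such as those supplied by the bound improvement procedure in Kovalev (2022). Take $G=4L$ and accuracy $\varepsilon/4$, and apply (8) to the item profits of an optimal solution. The largest $g$ with $V_N(g)\le W$ is then at least $F^*-\varepsilon L\ge(1-\varepsilon)F^*$, with probability at least $1/2$ in case (a). Backtracking recovers a feasible packing with at least this profit. The cost of finding $L$ and of constructing the recursion is not included in Theorem 4.
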